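\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Non-Stochastic Control with Bandit Feedback:\\ A Short Proof by Interleaving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradu, Hallman and Hazan gave an $O(T^{3/4})$ regret bound for bandit convex optimization with memory, and used it to control known and unknown linear systems from bandit feedback. We give a short, self-contained proof of these guarantees. Earlier arguments show that the learner's recent decisions are close together, and then replace each loss by a memoryless one. We remove this step. If several copies of gradient descent take turns, and each decision is charged for the losses it enters, the bound follows from one convexity inequality and one telescoping sum. The optimization result needs no smoothness, and the control results need no controllability. A variant of the argument proves the original theorem for the original algorithm and parameters.
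\end{abstract}

\section{Introduction}

A controller that learns by interaction often knows nothing about its objective except the costs it has paid. In a dynamical system each cost reflects several past decisions, and the learner must work out from a single number how to improve all of them.

Gradu, Hallman and Hazan \cite{GHH} studied this problem for the linear dynamical system (LDS)
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
with adversarial perturbations $w_t$ and adversarial convex costs. Their main theorem, \cite[Theorem 3.1]{GHH}, concerns bandit convex optimization (BCO) with memory $H$. For bounded, smooth, convex, $G$-Lipschitz losses over a $d$-dimensional set of diameter $D$, it states that
\begin{equation}\label{eq:target}
\regret=O\big(T^{3/4}H^{3/2}\,d\,D^{4/3}G^{2/3}\big).
\end{equation}
From it they derive regret $O(T^{3/4}\log^{5/2}T)$ for controlling \eqref{eq:lds}, whether or not $A$ and $B$ are known. This paper gives a simpler route to all three bounds.

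\subsection{Our Results}

\begin{theorem}[Informal Statement]
For BCO with memory, with losses that need not be smooth, an efficient algorithm attains
\[\regret\le 6DH\sqrt{dG}\;T^{3/4}.\]
\end{theorem}

This implies \eqref{eq:target}. Since the theorem in \cite{GHH} names a particular algorithm and tuning, we also prove it in that form (Theorem \ref{thm:original}).

\begin{theorem}[Informal Statement]
For control with bandit feedback, efficient algorithms attain regret $O(T^{2/3}\log^{5/2}T)$ on a \textbf{known} system and $O(T^{3/4}\log^{2}T)$ on an \textbf{unknown} system.
\end{theorem}

This proves Theorems 1.1 and 1.2 of \cite{GHH}. Our controllers differ from theirs, and our bounds are at least as strong as those of their Theorems 5.1 and 6.5.

\paragraph{Techniques.}
The usual treatment of memory compares $f_t(y_{t-H+1},\dots,y_t)$ with $f_t(y_t,\dots,y_t)$. This requires slow movement, which is awkward for a learner that must also explore. But the losses of \cite{GHH} are \emph{jointly} convex in their $H$ arguments. We can therefore linearize a smoothed loss at the last $H$ iterates, however far apart they are, and collect the terms that belong to each iterate. What remains is an online linear problem whose feedback arrives late, and $2H$ copies of gradient descent that take turns do not notice the delay. The proof has no movement bound, no gradient bias and no random update schedule. It also tolerates small errors in the feedback, and this one allowance covers both truncation and estimation errors in control.

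\paragraph{Paper outline.}
Section \ref{sec:prelim} fixes notation and Section \ref{sec:bco} proves the main theorem. Section \ref{sec:control} sets up the control problem. Sections \ref{sec:known} and \ref{sec:unknown} treat known and unknown systems. None of our proofs invokes a result from the literature.

\subsection{Related Work}

\paragraph{Bandit optimization with memory.}
The proof in \cite{GHH} joins the one-point estimator of \cite{FKM} to the slow-movement argument of \cite{AHM}, through sixteen auxiliary statements. We keep one of its ideas: delaying updates makes the iterates independent of recent noise.

The simplest alternative we know is due to Cassel and Koren \cite{CK}. They update a memoryless BCO algorithm at random, well-separated times. Beyond the analysis of that algorithm, their proof bounds the waiting times, transfers regret from the update rounds to all rounds, and bounds the movement of the decisions. In return, it needs convexity only on the diagonal. For known systems they already obtain $\widetilde O(T^{3/4})$ without smoothness and $\widetilde O(T^{2/3})$ with it, so these rates are not new here. Ghai et al.\ \cite{GGXSH} improve the dimension dependence using Gaussian smoothing in action space, again with slowly moving iterates. For strongly convex and smooth costs, faster rates appear in \cite{CK,SNH,SL}.

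\paragraph{Memory as delay.}
With full information, Mhaisen and Iosifidis \cite{MI} avoid slow movement by regrouping linearized losses by decision, which turns memory into delay. Abdullah et al.\ \cite{AIEC} state this reduction for jointly convex losses. Our argument is a bandit counterpart of theirs. Its other ingredients are classical: interleaving copies of a learner to handle delay \cite{WO}, the likelihood-ratio gradient estimator \cite{Wil}, the analysis of projected gradient descent \cite{Zin}, and the squared-cosine density, which has the least Fisher information on an interval \cite{Hub}. Our contribution is to combine them into a proof of the bandit theorem.

\paragraph{Non-stochastic control and system identification.}
The reduction of control to losses with memory is from \cite{ABHKS}. From \cite{SSH} we take the idea of acting on the states the system would have visited without our inputs, so that only its impulse response must be learned. We learn it with the correlation estimator of \cite{HKS}, which \cite{GHH} also uses.

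\section{Preliminaries}\label{sec:prelim}

\paragraph{Bandit convex optimization with memory.}
Let $\K\subset\reals^d$ be a compact convex set of diameter $D$ that contains the unit ball $\ball$. Let $1\le H\le T$, and write $I_t=\{t-H+1,\dots,t\}$ and $y_{I_t}=(y_s)_{s\in I_t}$. An adversary fixes convex losses $f_H,\dots,f_T:\K^H\to[-1,1]$ that are $G$-Lipschitz in the Euclidean norm. In round $t$ the learner plays $y_t\in\K$ and, if $t\ge H$, observes only $\ell_t=f_t(y_{I_t})$. We set $\ell_t=0$ for $t\notin[H,T]$. With $x^\star\in\K$ the best fixed decision,
\[
\regret=\sum_{t=H}^T\big(\E f_t(y_{I_t})-f_t(x^\star,\dots,x^\star)\big).
\]
Note that $D\ge2$. Our explicit bounds hold for all $G>0$. When comparing them with \eqref{eq:target} we take the upper bound $G$ to be at least $1$. (The calculation in \cite{GHH} needs such a convention too, since its variance term does not shrink with $G$.)

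\paragraph{A gradient step.}
Let $\X$ be closed and convex, let $z\in\X$, and let $x'=\Pi_\X[x-\eta g]$ be the Euclidean projection of $x-\eta g$ onto $\X$. Expanding $\norm{x'-z}^2\le\norm{x-\eta g-z}^2$ gives
\begin{equation}\label{eq:step}
g\cdot(x-z)\le\frac{\norm{x-z}^2-\norm{x'-z}^2}{2\eta}+\frac\eta2\norm g^2 .
\end{equation}

\paragraph{The exploration noise.}
Let $\xi\in\reals^d$ have independent coordinates, each with density $\sqrt d\cos^2(\pi\sqrt d\,a/2)$ on $|a|\le1/\sqrt d$. Then $\xi\in\ball$ and $\E\xi=0$, and the density $p$ of $\xi$ is continuously differentiable on all of $\reals^d$. Its score $\psi=-\nabla p/p$ has coordinates $\psi_j(\xi)=\pi\sqrt d\tan(\pi\sqrt d\,\xi_j/2)$, so
\begin{equation}\label{eq:fisher}
\E\norm{\psi(\xi)}^2=d\cdot\pi^2d\int_{-1}^1\sin^2(\pi a/2)\,da=\pi^2d^2 .
\end{equation}

\section{An Interleaved Algorithm for BCO with Memory}\label{sec:bco}

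The decision of round $s$ enters the losses $\ell_s,\dots,\ell_{s+H-1}$. We charge it for all of them, through the estimator
\begin{equation}\label{eq:g}
g_s=\frac{\ell_s+\dots+\ell_{s+H-1}}{\delta}\,\psi(\xi_s),
\end{equation}
and use the corrected decision $2H$ rounds later.

\begin{algorithm}[ht]
\caption{Interleaved bandit gradient descent}\label{alg:bco}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $H$, $\delta$, and a compact convex set $\X\subset\reals^d$ of diameter at most $D$
\STATE set $\eta=\frac{D\delta}{\pi d}\sqrt{2/(HT)}$ and choose any $x_1,\dots,x_{2H}\in\X$
\FOR{$t=1,\dots,T$}
\STATE if $t>2H$, set $x_t=\Pi_\X[x_{t-2H}-\eta\,g_{t-2H}]$
\STATE draw a fresh $\xi_t\sim p$, play $y_t=x_t+\delta\xi_t$, and observe $\ell_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\delta=\sqrt{dH/G}\;T^{-1/4}$. If $\delta<1$, run Algorithm \ref{alg:bco} with $\X=(1-\delta)\K$; otherwise always play $0$. Then
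\[\regret\le 6DH\sqrt{dG}\;T^{3/4}.\]
\end{theorem}

The proof rests on one lemma, which bounds the regret against smoothed losses. Theorem \ref{thm:main} uses it with $\eps=0$. The case $\eps>0$ is for control.

\subsection{Regret against the smoothed losses}

For $a\in\X^H$ define $F_t(a)=\E f_t(a+\delta\xi_{I_t})$.

\begin{lemma}\label{lem:key}
Let each $f_t$ be convex and bounded on $(\X+\delta\ball)^H$. Suppose that for $H\le t\le T$ the feedback $\ell_t$ is a function of $\xi_1,\dots,\xi_t$ with $|\ell_t|\le1$ and $|\ell_t-f_t(y_{I_t})|\le\eps$. Then for every $z\in\X$, Algorithm \ref{alg:bco} satisfies
\[
\sum_{t=H}^T\big(\E f_t(y_{I_t})-F_t(z,\dots,z)\big)\le\frac{\pi dHD}{\delta}\Big(\sqrt{2HT}+\eps T\Big).
\]
\end{lemma}

\begin{proof}
Let $Z_t=\delta^{-1}\sum_{s\in I_t}\psi(\xi_s)\cdot(x_s-z)$. By \eqref{eq:fisher}, $\E|Z_t|\le\pi dHD/\delta$.

\emph{Step 1: linearize.} The function $F_t$ is an average of convex functions, so it is convex. Differentiating $F_t(a)=\delta^{-dH}\int f_t(y)\prod_{s\in I_t}p\big((y_s-a_s)/\delta\big)\,dy$ under the integral sign gives
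\[
\nabla_{a_s}F_t(a)=\delta^{-1}\,\E\big[f_t(a+\delta\xi_{I_t})\,\psi(\xi_s)\big].
\]
Each $x_s$ is computed from rounds up to $s-H-1$, so $x_{I_t}$ is independent of $\xi_{I_t}$. Condition on $x_{I_t}$, apply the gradient inequality for $F_t$ at $a=x_{I_t}$, and take expectations:
\[
\E f_t(y_{I_t})-F_t(z,\dots,z)\le\E\big[f_t(y_{I_t})Z_t\big]\le\E[\ell_tZ_t]+\eps\,\frac{\pi dHD}{\delta}.
\]

\emph{Step 2: telescope.} Extend the recursion $x_{s+2H}=\Pi_\X[x_s-\eta g_s]$ to all $s\le T$. Exchange the sums over $t$ and $s$, then apply \eqref{eq:step}:
\[
\sum_{t=H}^T\ell_tZ_t=\sum_{s=1}^Tg_s\cdot(x_s-z)
\le\sum_{s=1}^T\frac{\norm{x_s-z}^2-\norm{x_{s+2H}-z}^2}{2\eta}+\frac\eta2\sum_{s=1}^T\norm{g_s}^2 .
\]
The first sum on the right telescopes to at most $HD^2/\eta$. By \eqref{eq:g} and \eqref{eq:fisher}, the second term has expectation at most $\frac\eta2T(\pi dH/\delta)^2$. For our $\eta$ these add up to $\pi dHD\sqrt{2HT}/\delta$.
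\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Suppose $\delta<1$. Since $\ball\subseteq\K$, we have $\X+\delta\ball\subseteq\K$, so every play is feasible. Take $z=(1-\delta)x^\star$. Then $\norm{z+\delta\xi_s-x^\star}=\delta\norm{\xi_s-x^\star}\le\delta D$, and hence $F_t(z,\dots,z)\le f_t(x^\star,\dots,x^\star)+\delta DG\sqrt H$. Lemma \ref{lem:key} gives
\[
\regret\le\frac{\pi dHD\sqrt{2HT}}{\delta}+\delta DG\sqrt H\,T=(\pi\sqrt2+1)\,DH\sqrt{dG}\;T^{3/4}.
\]
If $\delta\ge1$, any strategy has regret at most $DG\sqrt H\,T$, which is at most the second term.
\end{proof}

\subsection{The original algorithm}

The same two steps prove \cite[Theorem 3.1]{GHH} for the algorithm it names. Nothing later depends on this subsection.

That algorithm takes $0<\delta<1$ and non-increasing step sizes $\eta_t$, and starts from $x_1=\dots=x_H$ in $\X=(1-\delta)\K$. It plays $y_t=x_t+\delta\xi_t$, where the $\xi_t$ are now independent and uniform on the unit sphere. With $g_t=0$ for $t<H$, it sets
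\[
g_t=\frac d\delta\,\ell_t\sum_{s\in I_t}\xi_s,\qquad x_{t+1}=\Pi_\X[x_t-\eta_t\,g_{t-H+1}]\qquad(t\ge H).
\]

\begin{theorem}\label{thm:original}
If the losses are also $\beta$-smooth, this algorithm satisfies
\begin{equation}\label{eq:original}
\regret\le\frac{D^2}{2\eta_T}+\frac{2d^2H^3}{\delta^2}\sum_{t=1}^T\eta_t+\delta DG\sqrt H\,T+\beta\delta D\sqrt d\,H^{3/2}T .
\end{equation}
For $\eta_t=\Theta(t^{-3/4}H^{-3/2}d^{-1}D^{2/3}G^{-2/3})$ and $\delta=\Theta(T^{-1/4}D^{1/3}G^{-1/3})$ this gives \eqref{eq:target}, with implied constant $O(1+\beta/G)$.
\end{theorem}

\begin{proof}
For $z\in\X$ let $Z_t=(d/\delta)\sum_{s\in I_t}\xi_s\cdot(x_s-z)$.

\emph{Step 1: linearize.} Condition on $\xi_1,\dots,\xi_{t-H}$, which determine $x_{I_t}$, and write $\nabla f_t(x_{I_t})=(q_s)_{s\in I_t}$. By smoothness,
\[
\ell_t=f_t(x_{I_t})+\delta\sum_{s\in I_t}q_s\cdot\xi_s+e,\qquad|e|\le\beta\delta^2H/2 .
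\]
Since $\E\xi_s=0$ and $\E\xi_s\xi_s^\top=I/d$, we have $\E[(\ell_t-e)Z_t]=\sum_sq_s\cdot(x_s-z)$ and $\E Z_t^2\le dHD^2/\delta^2$. Convexity now gives
\[
\E\ell_t-f_t(z,\dots,z)\le\sum_{s\in I_t}q_s\cdot(x_s-z)+\E e
=\E[\ell_tZ_t]+\E[e(1-Z_t)]\le\E[\ell_tZ_t]+\beta\delta D\sqrt d\,H^{3/2}.
\]

\emph{Step 2: telescope.} Continue the recursion past round $T$ with step size $\eta_T$, until $g_T$ has been used. Let $L=dH/\delta$, so that $\norm{g_t}\le L$. The vector $g_t$ is applied at $x_{t+H-1}$. This point is at most $2H-2$ steps from each $x_s$ with $s\in I_t$, and each such step has length at most $\eta_{t-H+1}L$. Hence
\[
\ell_tZ_t\le g_t\cdot(x_{t+H-1}-z)+(2H-2)\,\eta_{t-H+1}L^2 .
\]
Apply \eqref{eq:step} and sum by parts, using that $1/\eta_t$ is non-decreasing:
\begin{equation}\label{eq:path}
\sum_{t=H}^T\ell_tZ_t\le\frac{D^2}{2\eta_T}+2HL^2\sum_{t=1}^T\eta_t .
\end{equation}
Taking $z=(1-\delta)x^\star$ costs at most $\delta DG\sqrt H$ per round, which proves \eqref{eq:original}.

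Let $Q=T^{3/4}H^{3/2}dD^{4/3}G^{2/3}$. With the stated parameters, the four terms of \eqref{eq:original} have orders $Q$, $Q/(D^{4/3}G^{2/3})$, $Q/(dH)$ and $Q\beta/(G\sqrt d)$.
\end{proof}

\begin{remark}
The statement in \cite{GHH} does not display $\beta$, but for that algorithm the implied constant must grow linearly with it. Take $\K=[-1,1]$, $H=3$, $G=1$, the parameters above, and
\[
f_t(y_1,y_2,y_3)=h(2y_1-y_2-y_3)+b\delta y_3/2 .
\]
Here $b>0$ is fixed, and $h(a)=b\max(a,0)^2$ for $a\le4\delta$, continued along its tangent. These losses are convex and $12b$-smooth, and for large $T$ they are $1$-Lipschitz and bounded by $1$.

Let $z=1-\delta$. Replacing $x_{t-2}$ and $x_{t-1}$ by $x_t$ changes $\ell_tZ_t$ by $O(\eta_{t-2}/\delta^2)$. After this replacement, its average over the eight sign patterns of $\xi_{I_t}$ is $b\delta(z-x_t)/2$. So \eqref{eq:path} gives $\sum_t b\delta\,\E(z-x_t)/2\le O(T^{3/4})$, with a constant independent of $b$. As $h\ge0$, the regret against $-1$ is at least
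\[
\sum_tb\delta\,\E(x_t+1)/2\ge b\delta(T-2)/2-O(T^{3/4}),
\]
which is $\Omega(bT^{3/4})$ for large $b$. Theorem \ref{thm:main} has no such factor.
\end{remark}

\section{Application to Online Control}\label{sec:control}

From now on $x_t\in\reals^n$ and $u_t\in\reals^m$ are the state and control of \eqref{eq:lds}. We start from $x_1=0$, and all signals vanish at times $t\le0$. The learner observes the states and the numbers $c_t(x_t,u_t)$.

\paragraph{Assumptions.}
The costs and perturbations are arbitrary sequences fixed in advance, with $\norm{w_t}\le W$. We have $\norm B\le\kappa_B$. The learner knows a $(\kappa,\gamma)$-strongly stable controller $K$. All we use is that $\norm K\le\kappa$ and that $\tilde A=A-BK$ satisfies $\norm{\tilde A^i}\le\kappa^2(1-\gamma)^i$ for $i\ge0$. On the ball of constant radius $\rho$ defined below, each $c_t$ is convex, $G$-Lipschitz, $\beta$-smooth and at most $C$ in absolute value. The notation $O(\cdot)$ now hides polynomials in $m,n,W,\kappa,\kappa_B,\gamma^{-1},C,G,\beta$.

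\paragraph{Comparator class and performance metric.}
Fix $H=\Theta(\log T)$ with $H\ge1+\gamma^{-1}\log T$. A disturbance action controller (DAC) plays
\[
u_t=-Kx_t+\sum_{i=1}^HM^{[i]}w_{t-i},\qquad\norm{M^{[i]}}\le\kappa^3\kappa_B(1-\gamma)^i .
\]
As in \cite{GHH}, regret is the learner's expected total cost minus the total cost of the best DAC on the same costs and perturbations.

\paragraph{A change of parameters.}
Write $u_t=-Kx_t+v_t$, and call $v_t$ the input. Then
\begin{equation}\label{eq:unroll}
x_t=x_t^\circ+\sum_{i\ge1}P_iv_{t-i},\qquad P_i=\tilde A^{i-1}B,\qquad x_t^\circ=\sum_{i\ge1}\tilde A^{i-1}w_{t-i}.
\end{equation}
The sequence $x_t^\circ$ does not depend on the learner. Summing geometric series,
\begin{equation}\label{eq:tail}
\norm{x_t^\circ}\le r:=\frac{\kappa^2W}{\gamma},\qquad\sum_{i\ge1}\norm{P_i}\le\frac{\kappa^2\kappa_B}{\gamma},\qquad\sum_{i\ge H}\norm{P_i}=O(1/T).
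\end{equation}
For a tuple $N=(N^{[0]},\dots,N^{[H]})$ of $m\times n$ matrices, let $v_t^\circ(N)=\sum_{i=0}^HN^{[i]}x_{t-i}^\circ$. Since $w_t=x_{t+1}^\circ-\tilde Ax_t^\circ$, a DAC has inputs $v_t^\circ(N)$ with $N^{[i]}=M^{[i+1]}-M^{[i]}\tilde A$, where $M^{[0]}=M^{[H+1]}=0$. This $N$ lies in
\[
\X=\Big\{N:\ \sum_{i=0}^H\norm{N^{[i]}}_F\le R\Big\},\qquad R=\sqrt n\,(1+\kappa^2)\kappa^3\kappa_B/\gamma .
\]
The set $\X$ has dimension $d=mn(H+1)$ and diameter $2R$. Projection onto it is efficient, by soft thresholding the block norms.

Finally, let $V=\max\{\sqrt m,(R+1)r\}$. By \eqref{eq:unroll} and \eqref{eq:tail}, inputs of norm at most $V$ keep $(x_t,u_t)$ in the ball of radius $\rho=(1+\kappa)(r+\kappa^2\kappa_BV/\gamma)+V$.

\section{Control of Known Systems}\label{sec:known}

One controller serves both settings. It takes over after $T_0$ rounds in which the inputs had norm at most $V$, and it is given estimates $\hat P_1,\dots,\hat P_H$. For a known system, $T_0=0$ and $\hat P_i=P_i$.

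\begin{algorithm}[ht]
\caption{Interleaved bandit controller}\label{alg:control}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $H$, $T_0$, $T$, $\delta$, and $\hat P_1,\dots,\hat P_H$
\STATE start Algorithm \ref{alg:bco} on $\X$ with $D=2R$ and horizon $T-T_0$
\FOR{$t=T_0+1,\dots,T$}
\STATE for $t-H\le j\le t$, let $\hat x_j$ be the projection of $x_j-\sum_{i=1}^H\hat P_iv_{j-i}$ onto the ball of radius $r$
\STATE let $N_t$ be the next play of Algorithm \ref{alg:bco}, and set $v_t=\sum_{i=0}^HN_t^{[i]}\hat x_{t-i}$
\STATE play $u_t=-Kx_t+v_t$ and, if $t\ge T_0+H$, return the feedback $c_t(x_t,u_t)/C$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:control}
Suppose $\delta\sqrt{H+1}\le1$ and $T_0+H\le T$, and let $\Delta=\sum_{i=1}^H\norm{\hat P_i-P_i}$. Conditionally on the first $T_0$ rounds and the estimates, Algorithm \ref{alg:control} has regret
\[
O\Big(T_0+\frac{H^{5/2}\sqrt T}{\delta}+\frac{H^2T\Delta}{\delta}+HT\delta^2\Big).
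\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, every $N\in\X+\delta\ball$ has $\sum_i\norm{N^{[i]}}_F\le R+1$. So the inputs $v_t$ and $v_t^\circ(N)$ have norm at most $V$, whatever $\Delta$ is. In particular, the rounds before $T_0+H$ contribute $O(T_0+H)$ to the regret. For $t\ge T_0+H$, define on $(\X+\delta\ball)^H$
\[
f_t(N_{I_t})=c_t\big(\bar x,\,-K\bar x+v_t^\circ(N_t)\big),\qquad\text{where}\quad\bar x=x_t^\circ+\sum_{i=1}^{H-1}P_i\,v_{t-i}^\circ(N_{t-i}).
\]
This is $c_t$ composed with a fixed affine map, so it is convex. We make two comparisons.

\emph{The learner.} By \eqref{eq:unroll} and \eqref{eq:tail}, and because projection only moves a point closer to $x_j^\circ$, we have $\norm{\hat x_j-x_j^\circ}=O(\Delta+1/T)$. Thus $\norm{v_s-v_s^\circ(N_s)}=O(\Delta+1/T)$ for all $s>T_0$. Using \eqref{eq:unroll} and \eqref{eq:tail} again,
\[
|c_t(x_t,u_t)-f_t(N_{I_t})|\le\eps\qquad\text{for some }\eps=O(\Delta+1/T).
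\]

\emph{The comparator.} Let $N^\star\in\X$ represent the best DAC. By \eqref{eq:tail}, its cost in round $t$ is within $O(1/T)$ of $f_t(N^\star,\dots,N^\star)$. Adding the noise $\delta\xi_{I_t}$ moves the argument of $c_t$ by a vector of mean zero and norm $O(\delta\sqrt H)$. By smoothness,
\[
F_t(N^\star,\dots,N^\star)\le f_t(N^\star,\dots,N^\star)+O(H\delta^2).
\]

Now apply Lemma \ref{lem:key} to $f_t/C$, with $z=N^\star$, $d=O(H)$ and $D=O(1)$. The regret is
\[
O\Big(T_0+H+\eps T+1+HT\delta^2+\frac{H^2}{\delta}\big(\sqrt{HT}+\eps T\big)\Big),
\]
which simplifies to the stated bound since $\delta\le1$.
\end{proof}

In the two theorems below, the conditions of Lemma \ref{lem:control} can fail only when the claimed bound is at least of order $T$. In that case we use $v_t=0$ throughout, which has regret at most $2CT$.

\begin{theorem}\label{thm:known}
For a known system, Algorithm \ref{alg:control} with $\delta=T^{-1/6}$ satisfies $\regret=O(T^{2/3}\log^{5/2}T)$.
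\end{theorem}

\begin{proof}
Put $T_0=0$ and $\Delta=0$ in Lemma \ref{lem:control}.
\end{proof}

\section{Control of Unknown Systems}\label{sec:unknown}

Lemma \ref{lem:control} holds for every value of $\Delta$, and its bound is affine in $\Delta$. It is therefore enough to bound $\E\Delta$. We never recover $A$, and we need no concentration inequality.

\subsection{Estimating the impulse response}

For the first $T_0=k+H$ rounds, draw the inputs $v_t$ independently and uniformly from $\{\pm1\}^m$. Then set
\[
\hat P_i=\frac1k\sum_{t=1}^kx_{t+i}v_t^\top\qquad(1\le i\le H).
\]

\begin{lemma}\label{lem:sysid}
These estimates satisfy $\E\Delta=O(H/\sqrt k)$.
\end{lemma}

\begin{proof}
By \eqref{eq:unroll},
\[
\hat P_i-P_i=\frac1k\sum_{t=1}^kx_{t+i}^\circ v_t^\top+\sum_{j\ge1}P_j\cdot\frac1k\sum_{t=1}^k\big(v_{t+i-j}v_t^\top-\mathbf 1_{j=i}\,I\big).
\]
Fix one of these averages over $t$, and one matrix entry. Each summand is a constant, possibly zero, times a product of one or two distinct random signs. Different values of $t$ give different products, so the summands are orthogonal in $L^2$. Hence the first average has expected Frobenius norm at most $r\sqrt{m/k}$, and each of the others at most $m/\sqrt k$. By \eqref{eq:tail}, $\E\norm{\hat P_i-P_i}=O(1/\sqrt k)$. Sum over $i$.
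\end{proof}

\subsection{The regret guarantee}

\begin{theorem}\label{thm:unknown}
For an unknown system, explore as above with $k=\lceil H^2T^{3/4}\rceil$, and then run Algorithm \ref{alg:control} with $\delta=T^{-1/8}$. Then $\regret=O(T^{3/4}\log^2T)$.
\end{theorem}

\begin{proof}
Average Lemma \ref{lem:control} over the exploration phase and use Lemma \ref{lem:sysid}:
\[
\regret=O\Big(k+H^{5/2}T^{5/8}+\frac{H^3T^{9/8}}{\sqrt k}+HT^{3/4}\Big).
\]
The condition $\delta\sqrt{H+1}\le1$ gives $\sqrt H\le T^{1/8}$, so every term is $O(H^2T^{3/4})$.
\end{proof}

\section{Conclusions and Open Questions}

For jointly convex losses, bandit learning with memory does not require a slowly moving learner. Linearizing at the recent iterates and interleaving the updates reduces the main theorem of \cite{GHH} to a telescoping sum, and the control guarantees follow by treating modelling errors as errors in the feedback.

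We have not optimized the dependence on $H$. For unknown systems we treated the estimation error as adversarial and used smoothness to pay for it. We leave open whether an equally short argument gives $\widetilde O(T^{2/3})$ regret there, or $\widetilde O(T^{3/4})$ without smoothness.

\end{document}
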